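# THE COMPLEXITY OF THE GENERALIZED FOLEY-SAMMON DISCRIMINANT ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Foley-Sammon transform (GFST), or trace ratio model, maximizes $\mathrm{tr}(V^TBV)/\mathrm{tr}(V^TWV)$ over $m$-by-$l$ orthonormal matrices. It is usually solved by a sequence of eigenproblems whose length depends on the data. We make two contributions to its complexity. First, we prove the common assertion that the problem has no closed-form solution. Apart from a few small cases, for almost all data with $\mathrm{rank}(B)=r$, a finite exact method requires an eigenproblem of order $\binom ml-\binom{m-r}{l}$, and this order suffices. Below this order, accuracy $\varepsilon$ requires $\Omega(\log\log(1/\varepsilon))$ operations. Second, we attain this rate with constants that do not depend on the data. From the zeros of one polynomial of degree less than $2rm$ and at most $4\log_2m+12$ symmetric eigenproblems of order $m$, we compute a starting value from which the standard iteration has relative error at most $2^{-2^k}$ after $k$ steps. The subspaces converge at the same rate, up to a factor $m^2$. No condition number or eigenvalue gap enters these bounds. A variant uses no eigenproblem of order larger than $m$.

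**Key words.** Linear discriminant analysis, trace ratio, Foley-Sammon transform, Galois group, quadratic convergence, typically real function

**AMS subject classifications.** 65F15, 65Y20, 62H30, 15A22, 12F10

## 1. Introduction.

**1.1. Background of the GFST.** Given $n$ samples in $\mathbb R^N$ from $c$ classes, linear discriminant analysis looks for a projection that makes the between-class scatter $S_b$ large and the within-class scatter $S_w$ small. The GFST [11, 24] does so by solving

$$\psi^*=\max_{V^TV=I_l,\ V\in\mathbb R^{m\times l}}\psi(V),\qquad \psi(V):=\frac{\mathrm{tr}(V^TBV)}{\mathrm{tr}(V^TWV)}. \tag{1.1}$$

Throughout, $1\le l<m$, $B$ is positive semi-definite of rank $r\ge1$, and $W$ is positive definite. In the application, $B=S_b$ has rank at most $c-1$, and $W=S_w+\mu I$ with a regularization parameter $\mu\ge0$. For undersampled data ($N>n$) with linearly independent samples and $l\le c-1$, Zhang, Liao and Ng [26] showed that one may take $m=n$ in place of $m=N$.

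Put $E(z)=B-zW$. We call an orthonormal eigenbasis for the $l$ largest eigenvalues of a symmetric matrix *dominant*. The standard method for (1.1) is the following iteration of Wang et al. [24], which is a form of Newton's method [15].

---

**Algorithm 1** The trace ratio iteration

1. Select $\psi_0\le\psi^*$, for instance $\psi_0=\psi(V_0)$ with $V_0^TV_0=I_l$.
2. For $k=0,1,\dots$, compute a dominant eigenbasis $V_{k+1}$ of $E(\psi_k)$ and set $\psi_{k+1}=\psi(V_{k+1})$.

---

It is proved in [26] that Algorithm 1 converges linearly, with a factor that can approach one when $W$ is ill conditioned. If $\lambda_l(E(\psi^*))>\lambda_{l+1}(E(\psi^*))$, it also converges quadratically in a neighborhood that depends on this gap. Superlinear convergence without the gap is proved in [27], and further convergence results appear in [3, 6, 12]. From its usual starting point, Algorithm 1 can need arbitrarily many steps to gain one digit (Section 7). The bisection method of [11] needs on the order of $\log(1/\varepsilon)$ eigenproblems for accuracy $\varepsilon$.

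By contrast, the competing ratio trace criterion $\mathrm{tr}((V^TWV)^{-1}V^TBV)$ is maximized by one generalized eigenproblem of order $m$. It is often stated that (1.1) has no such closed-form solution (see, e.g., [7, 24]), but we know of no proof. A closed form does exist in the unregularized undersampled case, where the null space of $S_w$ can be used [21]. Two questions therefore arise. Can finitely many eigenproblems of moderate order solve (1.1)? If not, how much work does a given accuracy require?

**1.2. Main contributions.** Our first result answers the first question. Let $l,r\ge2$ and

$$D=\binom ml-\binom{m-r}{l}, \tag{1.2}$$

and suppose $D\ge5$. For almost all data, no finite sequence of arithmetic operations, radicals and eigenproblems of order less than $D$ produces $\psi^*$, while order $D$ suffices (Theorem 3.2). For the dimensions of the ORL experiment in [26] with $l=10$, we have $D>10^{17}$. With eigenproblems of order less than $D$, accuracy $\varepsilon$ needs $\Omega(\log\log(1/\varepsilon))$ steps.

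Our second result is an initialization, Algorithm 2, whose cost is bounded in terms of $m$ alone. For every $B$, $W$ and $l$, and every $k\ge0$, Algorithm 1 started from its output satisfies

$$\frac{\psi^*-\psi_k}{\psi^*}\le2^{-2^k},\qquad \min_{V^*}\mathrm{dist}(\mathrm{span}(V_{k+1}),\mathrm{span}(V^*))\le m^2\,2^{-2^k}, \tag{1.3}$$

where $V^*$ ranges over the global solutions (Theorem 5.3). After the zeros of one polynomial of degree less than $2rm$ have been found, relative accuracy $\varepsilon\le1/4$ therefore costs at most

$$4\log_2m+\log_2\log_2(1/\varepsilon)+13 \tag{1.4}$$

symmetric eigenproblems of order $m$. Approximate zeros give the same order of complexity (Theorem 6.2). To our knowledge, these are the first doubly logarithmic bounds for (1.1) that are independent of the data.

The proof measures the difficulty of an instance by the distance from $\psi^*$ to the complex values of $z$ at which eigenvalues of $E(z)$ collide. We show that this distance alone controls both Newton's method and the motion of the eigenspaces. There are fewer than $m^2$ collision points, so one can search among them.

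Several ideas come from earlier work. Galois theory was used to exclude exact algorithms in [1, 2, 16], and our model of computation combines the root and radical computation trees of [2]. Algebraic degrees of other problems on Grassmannians are studied in [9]. Searching among breakpoints is Megiddo's technique for combinatorial ratio problems [14]. Ye [25] combined a geometric search with Newton's method to reach an approximate zero in the sense of Smale [23]. The order $\log\log(1/\varepsilon)$ for polynomials of fixed degree is due to Renegar [18], but applying it to $\psi^*$ would involve the degree $D$. The sign property (4.1) is familiar in perturbation theory [22].

**1.3. Paper organization.** Section 2 collects preliminary facts. Section 3 characterizes $\psi^*$ algebraically and proves the lower bounds. The initialization is constructed in Section 4, and (1.3) is proved in Section 5. Section 6 treats operation counts and inexact zeros. Section 7 gives an example, and Section 8 concludes.

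## 2. Preliminaries.

The distance between two subspaces is the 2-norm of the difference of their orthogonal projections. For real $\rho$, let

$$f(\rho)=\sum_{i=1}^l\lambda_i(E(\rho))=\max_{V^TV=I_l}\mathrm{tr}(V^TE(\rho)V),$$

where $\lambda_i$ is the $i$th largest eigenvalue. The function $f$ is convex and strictly decreasing, and its zero is $\psi^*>0$. The global solutions of (1.1) are exactly the dominant eigenbases of $E(\psi^*)$; see [26, Theorems 3.4 and 3.5].

If $V$ is dominant for $E(\rho)$, then $\psi(V)=\rho+f(\rho)/\mathrm{tr}(V^TWV)$. Hence $\psi_k\le\psi_{k+1}\le\psi^*$ in Algorithm 1. If $f$ is differentiable at $\rho$, then

$$f'(\rho)=-\mathrm{tr}(V^TWV),\qquad \psi(V)=\rho-f(\rho)/f'(\rho). \tag{2.1}$$

An *evaluation* at $\rho$ is the solution of the symmetric eigenproblem for $E(\rho)$. It gives $f(\rho)$, the sign of $\psi^*-\rho$, and $f'(\rho)$ when this exists.

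For complex $z$, let $\xi_1,\dots,\xi_m$ be the eigenvalues of $E(z)$. For $1\le k\le m$, the Cauchy-Binet formula gives

$$\Delta_k(z):=\det\big(\mathrm{tr}\,E(z)^{i+j}\big)_{i,j=0}^{k-1}=\sum_{|J|=k}\ \prod_{i<j,\ i,j\in J}(\xi_i-\xi_j)^2. \tag{2.2}$$

**DEFINITION 2.1.** Let $q$ be the largest $k$ for which the real polynomial $\Delta_k$ is not identically zero. Put $\Delta=\Delta_q$, let $Z\subset\mathbb C$ be its zero set, and put $\nu=r(2m-r-1)\le m(m-1)$.

**LEMMA 2.2.** *The matrix $E(z)$ has at most $q$ distinct eigenvalues, and it has exactly $q$ if and only if $z\notin Z$. The polynomial $\Delta$ has at most $\nu$ nonzero zeros, counted with multiplicity.*

*Proof.* If $E(z)$ has exactly $k$ distinct eigenvalues $\lambda^{(i)}$, with multiplicities $n_i$, then $\Delta_j(z)=0$ for $j>k$, and

$$\Delta_k(z)=n_1\cdots n_k\prod_{i<j}(\lambda^{(i)}-\lambda^{(j)})^2\ne0. \tag{2.3}$$

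This proves the first assertion. Next, $\Delta_k(z)=z^{k(k-1)}\hat\Delta_k(1/z)$, where $\hat\Delta_k(y)$ is the determinant (2.2) for $yB-W$. As $y\to+\infty$, $m-r$ eigenvalues of $yB-W$ stay bounded and the others are $O(y)$. Only $\binom m2-\binom{m-r}2=\nu/2$ pairs involve an unbounded eigenvalue, so $\deg\hat\Delta_k\le\nu$. $\square$

On any simply connected domain disjoint from $Z$, the distinct eigenvalues $\lambda^{(1)}(z),\dots,\lambda^{(q)}(z)$ and their eigenprojections $P_1(z),\dots,P_q(z)$ are holomorphic, and the multiplicities are constant [13, Chapter II, §1].

## 3. Algebraic characterization of the optimal value.

Let $X^{[l]}$ be the $l$th additive compound of $X$ [8], that is, the matrix of the map

$$v_1\wedge\dots\wedge v_l\mapsto\sum_i v_1\wedge\dots\wedge Xv_i\wedge\dots\wedge v_l.$$

It is linear in $X$ and symmetric when $X$ is. Its eigenvalues are the $\binom ml$ sums of $l$ eigenvalues of $X$. Thus $W^{[l]}$ is positive definite, $B^{[l]}$ has nullity $\binom{m-r}l$, and $f(\rho)=\lambda_1(B^{[l]}-\rho W^{[l]})$. It follows that $\psi^*$ is the largest zero of

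$$p(\rho)=\rho^{-\binom{m-r}{l}}\det(\rho W^{[l]}-B^{[l]}), \tag{3.1}$$

a polynomial of degree $D$.

We study $p$ for the family

$$B=H_bH_b^T,\qquad W=H_wH_w^T+\mu I_m,\qquad H_b\in\mathbb R^{m\times r},\quad H_w\in\mathbb R^{m\times s}. \tag{3.2}$$

Here $s\ge\max\{1,m-r\}$, and $\mu\ge0$ is a fixed rational number, positive if $s<m$. Scatter matrices have this form with $r=c-1$ and $s=n-c$. An undersampled problem, restricted to the span of the centered data, has $m=n-1$ and $s=m-r$.

**THEOREM 3.1.** *Let $2\le l<m$ and $2\le r\le m$, and regard the entries of $H_b$ and $H_w$ as indeterminates. The Galois group of $p$ over $\mathbb Q(H_b,H_w)$ is the symmetric group $\mathrm{Sym}(D)$.*

*Proof.* Continuing the zeros of $p$ along a loop of complex data, on which they remain simple and finite, gives an element of the Galois group. We construct loops that generate $\mathrm{Sym}(D)$. If $r=m$, we set the last column of $H_b$ to zero, which does not change $D$. So assume $r<m$. Call the indices $1,\dots,r$ *low* and the others *high*.

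As base point take data with $B=\mathrm{diag}(b_k)$ and $W=\mathrm{diag}(w_k)$ as follows. For low $k$, $b_k>0$ is free, and $w_k=\mu$ (or $w_k=1$ if $\mu=0$). For high $k$, $b_k=0$ and $w_k>\mu$ is free. Each index thus has one free parameter. For an index set $J$, write $b_J=\sum_{k\in J}b_k$ and $w_J=\sum_{k\in J}w_k$. Let $\mathcal J$ consist of the $D$ sets of size $l$ that contain a low index. The zeros of $p$ are $b_J/w_J$, $J\in\mathcal J$. They are distinct rational functions of the parameters, so they are distinct for almost every choice.

Fix a low $i$ and a high $j$, and multiply $H_w$ on the left by the rotation through a complex angle $\theta$ in the $(i,j)$ plane. Then $E(\rho)$ is diagonal except for one 2-by-2 block, whose trace does not depend on $\theta$. Sums of $l$ eigenvalues that use both or neither of the eigenvalues of this block do not depend on $\theta$. The other sums come in pairs, indexed by the sets $T$ of size $l-1$ that avoid $i$ and $j$. With $J=T\cup\{i\}$ and $J'=T\cup\{j\}$, the product of such a pair is

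$$p_T(\rho)=(b_J-\rho w_J)(b_{J'}-\rho w_{J'})-t(\theta)\rho,\qquad t(\theta)=b_i(w_i-w_j)\sin^2\theta.$$

Its leading coefficient is constant, and its discriminant is $(t-t_T^+)(t-t_T^-)$, where

$$t_T^{\pm}=-\left(\sqrt{b_Jw_{J'}}\pm\sqrt{b_{J'}w_J}\right)^2.$$

The number $t_T^+<0$ is strictly decreasing in the free parameter of each $k\in T$. For $k\in T\setminus T'$, the numbers $t_{T'}^\pm$ do not involve that parameter. The number $b_i(w_i-w_j)$ involves no parameter from $T$, and $T\neq\emptyset$. So we can fix the base point such that, for all $i,j,T$, we have $w_i\ne w_j$, and $t_T^+$ differs from $b_i(w_i-w_j)$ and from every $t_{T'}^\pm$ with $T'\ne T$.

Suppose $T$ contains a low index, so that $J,J'\in\mathcal J$ and $t_T^+\ne t_T^-$. Choose $\theta_T$ with $t(\theta_T)=t_T^+$. Since $\sin^2\theta_T\notin\{0,1\}$, the discriminant of $p_T$ has a simple zero at $\theta_T$. No other $p_{T'}$ has a vanishing discriminant there. The angles at which $p$ has a multiple zero form a discrete set. Take a path from $0$ that avoids this set, circles $\theta_T$ once and returns the same way. It exchanges the zeros labeled $J$ and $J'$ and fixes all others.

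It remains to show that swaps of a low and a high index connect $\mathcal J$, because transpositions along the edges of a connected graph generate the symmetric group. Any two members of $\mathcal J$ are joined within $\mathcal J$ by swaps of single indices: first bring in a low index of the target, and then keep it. A swap of two indices of the same kind in $J$ is a composition of two low-high swaps within $\mathcal J$:

- To replace a high $j$ by a high $j'$, use $j\to i$, $i\to j'$ if some low $i$ is outside $J$. Otherwise $J$ contains all $r\ge2$ low indices, and we use $1\to j'$, $j\to1$.
- To replace a low $i$ by a low $i'$, use $j\to i'$, $i\to j$ if $J$ contains a high $j$. Otherwise $J$ consists of $l\ge2$ low indices, and we use $i\to m$, $m\to i'$. $\square$

Call numerical data $(H_b,H_w)$ *generic* if $W$ is positive definite and $p$ has Galois group $\mathrm{Sym}(D)$ over the field generated by their entries. By Theorem 3.1, almost all real data are generic, since their entries are algebraically independent. By Hilbert's irreducibility theorem [20, Chapter 3], so are all integer data outside a set of density zero.

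For $d\ge2$, a *$d$-computation* is a finite sequence of complex numbers in which every term is one of the following:

- the number $1$ or an entry of the data;
- a sum, difference, product or quotient of two earlier terms;
- a zero of a nonzero polynomial of degree at most $d$ whose coefficients are earlier terms.

Complex conjugation can be simulated by also running the conjugate sequence. Comparisons only select which sequence is followed. The model therefore covers any run of an algorithm built from arithmetic, tests, QR and Cholesky factorizations, and exact (generalized) eigenvalue or singular value decompositions of order at most $d$. A tolerance may be used in the tests.

**THEOREM 3.2.** *Under the assumptions of Theorem 3.1, let $D\ge5$, let $2\le d<D$, and let the data be generic.*

(i) *No $d$-computation contains $\psi^*$ or all entries of a global solution, even if radicals of every order are allowed. Some $D$-computation contains both.*

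(ii) *If the data are integers, there is a constant $C$, depending on the instance, such that every term $x$ of every $d$-computation of length $L$ satisfies*

$$|x-\psi^*|\ge\exp\left(-C(d+2)^{2L}\right).$$

*Hence accuracy $\varepsilon$ requires $L\ge(\log\log(1/\varepsilon)-O(1))/(2\log(d+2))$.*

*Proof.* (i) Let $\mathbb K_0$ be the field of the data. Obtain $\mathbb K_{k+1}$ from $\mathbb K_k$ by adjoining all zeros of the next polynomial or binomial solved in the computation. The group $\mathrm{Gal}(\mathbb K_{k+1}/\mathbb K_k)$ is solvable or has order at most $d!<D!/2$.

Let $\Gamma_k$ be the Galois group of $p$ over $\mathbb K_k$. Then $\Gamma_{k+1}$ is normal in $\Gamma_k$, and $\Gamma_k/\Gamma_{k+1}$ is a quotient of $\mathrm{Gal}(\mathbb K_{k+1}/\mathbb K_k)$. If $\Gamma_k$ contained the simple group $\mathrm{Alt}(D)$ and $\Gamma_{k+1}$ did not, then $\mathrm{Alt}(D)$ would embed in this quotient, which is impossible. So $p$ is irreducible over every $\mathbb K_k$, and $\psi^*\notin\mathbb K_k$. The entries of a global solution would give $\psi^*$ by arithmetic.

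Conversely, $\psi^*$ is a zero of $p$, and a global solution then follows from an eigenproblem of order $m\le\binom{m-1}{l-1}+\binom{m-2}{l-1}\le D$.

(ii) Let $h$ be the absolute logarithmic Weil height [4, §1.5]. The result of an arithmetic operation on $x,y$ has height at most $h(x)+h(y)+\log2$. A zero of $\sum a_i\rho^i\not\equiv0$ has height at most $\sum h(a_i)+\log2$, by Cauchy's bound at each place. Thus every term $x$ has degree at most $d^L$ and height at most $(d+2)^Lh_0$, where $h_0\ge\log2$ bounds the heights of the data.

By (i), $y=x-\psi^*\ne0$. Liouville's inequality $\log|y|\ge-[\mathbb Q(y):\mathbb Q]\,h(y)$ gives

$$\log|x-\psi^*|\ge-Dd^L\left((d+2)^Lh_0+h(\psi^*)+\log2\right).\qquad\square$$

The number $D=\sum_{k=1}^r\binom{m-k}{l-1}$ increases strictly with $m$. So Theorem 3.2 also excludes an exact reduction, by such computations, to finitely many problems (1.1) with the same $l$ and $r$ and a smaller $m$. In this sense the working dimension $n$ of the reduced model in [26] cannot be lowered below $n-1$.

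## 4. An initialization with data-independent cost.

We return to arbitrary $B$, $W$ and $l$ in (1.1). If $E(z)v=\lambda v$ with $\|v\|_2=1$, then

$$\mathrm{Im}\,\lambda=-(v^*Wv)\,\mathrm{Im}\,z. \tag{4.1}$$

We will use only the sign in this identity. For this reason the conditioning of $W$ does not enter our bounds.

**LEMMA 4.1.** *Let $\Omega$ be a bounded open disc or annulus with a real center, disjoint from $Z$. The inner radius of the annulus may be zero. Let $I$ be a component of $\Omega\cap\mathbb R$. Then $f|_I$ extends to a bounded holomorphic function $F$ on $\Omega$ that is real on $\Omega\cap\mathbb R$ and satisfies $\mathrm{Im}\,F(z)\cdot\mathrm{Im}\,z<0$ for nonreal $z$.*

*Proof.* The distinct eigenvalues do not meet on $I$. So $f|_I$ is a fixed combination of the $\lambda^{(i)}$, with nonnegative integer coefficients of sum $l$. The set $\Omega^+=\Omega\cap\{\mathrm{Im}\,z\ge0\}$ has a simply connected neighborhood in $\Omega$, to which this combination continues. Its value at $z$ is a sum of $l$ eigenvalues of $E(z)$. It is therefore bounded, and it is real on every component of $\Omega\cap\mathbb R$. By (4.1), its imaginary part is negative when $\mathrm{Im}\,z>0$. Schwarz reflection extends it from $\Omega^+$ to $\Omega$. $\square$

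Fix a real $x$ and a sign $\sigma\in\{1,-1\}$, and define the increasing function

$$\phi(t)=-\sigma f(x+\sigma t),\qquad t\ge0. \tag{4.2}$$

The next lemma shows that two evaluations determine $\phi'$ up to a constant factor across an annulus free of $Z$, however wide that annulus is.

**LEMMA 4.2.** *Let $0\le a<b$, and suppose that the annulus $a/16<|z-x|<16b$ is disjoint from $Z$. Put $\alpha=\phi'(b)$ and $\beta=a^2\phi'(a)$, with $\beta=0$ if $a=0$. Then for every positive $t\in[a,b]$,*

$$\tfrac14M(t)\le\phi'(t)\le4M(t),\qquad M(t):=\max\{\alpha,\beta/t^2\}. \tag{4.3}$$

*Proof.* By Lemma 4.1, $\phi$ extends to a bounded function $\Phi(z)=\sum_{k\in\mathbb Z}c_kz^k$ on $a/16<|z|<16b$. The $c_k$ are real, and $\mathrm{Im}\,\Phi>0$ in the upper half-plane. For $k\ge1$, put

$$A_k(t):=c_kt^k-c_{-k}t^{-k}=\frac2\pi\int_0^\pi\mathrm{Im}\,\Phi(te^{i\theta})\sin k\theta\,d\theta.$$

Since $|\sin k\theta|\le k\sin\theta$, we have $|A_k(t)|\le kA_1(t)$. By continuity, this holds for all positive $t\in[a/16,16b]$. For positive $t\in[a,b]$, the identity

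$$(16^k+16^{-k})A_k(t)=A_k(16t)+A_k(t/16)$$

improves the bound to $|A_k(t)|\le\frac{257}{16}k\,16^{-k}A_1(t)$. Now $t\phi'(t)=\sum_{k\ge1}kA_k(t)$ and $\frac{257}{16}\sum_{k\ge2}k^216^{-k}<\frac13$. Hence

$$\tfrac23g(t)\le\phi'(t)\le\tfrac43g(t),\qquad g(t):=A_1(t)/t=c_1-c_{-1}t^{-2}. \tag{4.4}$$

If $a=0$, boundedness gives $c_{-1}=0$. Then $g$ is constant, and (4.3) follows.

Let $a>0$, and put $y=t^{-2}$, $y_a=a^{-2}$, $y_b=b^{-2}$. As a function of $y$, $g$ is affine and nonnegative on $[y_b/256,\,256y_a]$. Linear interpolation on $[y_b,y_a]$, on $[y_b/256,y_a]$ and on $[y_b,256y_a]$ gives, respectively,

$$g(t)\le g(b)+\frac y{y_a}g(a),\qquad g(t)\ge\frac{y}{2y_a}g(a),\qquad g(t)\ge\frac12g(b).$$

So $g(t)$ is within a factor 2 of $\max\{g(b),a^2g(a)/t^2\}$. Applying (4.4) at $t$, $a$ and $b$ proves (4.3). $\square$

---

**Algorithm 2** Initialization based on the zeros of $\Delta$

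If an evaluation finds $f(\rho)=0$, the algorithm returns $\psi_0=\rho$ at once.

1. Compute $Z_0=Z\cup\{0,\ 2\,\mathrm{tr}(W^{-1}B)\}$.
2. Sort the distinct real parts of the points of $Z_0$, and insert the midpoints of consecutive ones. Locate $\psi^*$ in this list by binary search. This gives a real part $x$ nearest to $\psi^*$ and a sign $\sigma$ such that $\psi^*=x+\sigma t^*$ with an unknown $t^*>0$.
3. Let $R_1<\dots<R_K$ be the distinct nonzero values of $|z-x|$, $z\in Z_0$. Sort $0$ and the numbers $R_j/16$ and $16R_j$. By binary search, find consecutive entries $a<t^*<b$.
4. If $b>256a$, compute $\alpha$ and $\beta$ as in Lemma 4.2. Let $t_0$ be the point of $[a,b]$ nearest to $\sqrt{\beta/\alpha}$, and put
$$t_1=\begin{cases}t_0-\phi(t_0)/\alpha,&\phi(t_0)<0,\\ \left(1/t_0+\phi(t_0)/\beta\right)^{-1},&\phi(t_0)>0.\end{cases}$$
Replace $[a,b]$ by $[t_1/4,\,4t_1]$.
5. Five times, split $[a,b]$ at $\sqrt{ab}$ and keep the part containing $t^*$. Return $\psi_0=\min\{x+\sigma a,\ x+\sigma b\}$.

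---

**THEOREM 4.3.** *Algorithm 2 uses at most $4\log_2m+12$ evaluations. Either $\psi_0=\psi^*$, or there is an $R\in(0,\psi^*]$ such that the disc $|z-\psi^*|<R$ is disjoint from $Z$ and $0\le\psi^*-\psi_0\le R/4$.*

*Proof.* By Lemma 2.2, $|Z_0|\le\nu+2\le m^2$. Each binary search chooses among at most $2m^2$ intervals. So the number of evaluations is at most $2\lceil\log_2(2m^2)\rceil+3+5\le4\log_2m+12$.

Assume that no evaluation finds $\psi^*$. We have $0<\psi^*\le\lambda_1(W^{-1}B)<2\,\mathrm{tr}(W^{-1}B)$. Hence Step 2 is well defined and $0<t^*<R_K$. Every $z\in Z_0$ satisfies $|z-\psi^*|\ge|\mathrm{Re}\,z-\psi^*|\ge t^*$. In particular $t^*\le\psi^*$, and we take $R=t^*$.

Suppose $b>256a$ after Step 3. Then $t^*$ lies in no interval $[R_j/16,16R_j]$, since $[a,b]$ would be contained in that interval. Put $R_0=0$ and choose $j$ with $R_j\le t^*<R_{j+1}$. It follows that $a=16R_j$ and $b=R_{j+1}/16$, so Lemma 4.2 applies.

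If $\phi(t_0)<0$, then $t_0<t^*<b$. Hence $t_0\ge\sqrt{\beta/\alpha}$, and $M=\alpha$ on $(t_0,t^*]$. Integrating (4.3) shows that $t_1-t_0$ is within a factor 4 of $t^*-t_0$.

If $\phi(t_0)>0$, then $a<t^*<t_0$. Hence $t_0\le\sqrt{\beta/\alpha}$, and $M(t)=\beta/t^2$ on $[t^*,t_0]$. Integrating shows that $1/t_1-1/t_0$ is within a factor 4 of $1/t^*-1/t_0$.

In both cases $t^*\in[t_1/4,4t_1]$. Thus Step 5 always starts with $t^*\in[a,b]$ and $b/a\le256$. It ends with $b/a\le256^{1/32}<5/4$, and so $0\le\psi^*-\psi_0\le b-a\le t^*/4$. $\square$

## 5. Convergence analysis.

**5.1. Convergence of the objective values.** We use Robertson's theorem on typically real functions [19]. Let $g$ be holomorphic in the unit disc, with $g(0)=0$, $g'(0)=1$ and $\mathrm{Im}\,g(\zeta)\cdot\mathrm{Im}\,\zeta>0$ for nonreal $\zeta$. Then there is a probability measure $\omega$ on $[-1,1]$ such that

$$g(\zeta)=\int\frac{\zeta}{1-2u\zeta+\zeta^2}\,d\omega(u). \tag{5.1}$$

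**THEOREM 5.1.** *Suppose that the disc $|z-\psi^*|<R$ is disjoint from $Z$, and put $e_k=(\psi^*-\psi_k)/R$ in Algorithm 1. If $e_k<1$, then*

$$e_{k+1}\le\frac{2e_k^2}{1+e_k}.$$

*Proof.* By Lemma 4.1, $g(\zeta)=F(\psi^*+R\zeta)/(Rf'(\psi^*))$ has the form (5.1). Write $e=e_k$ and $Q_u=1+2ue+e^2\ge(1-e)^2$. Then $g'(-e)=(1-e^2)\int Q_u^{-2}d\omega$, and

$$-g(-e)=e\int Q_u^{-1}d\omega\ \ge\ e(1-e)^2\int Q_u^{-2}d\omega=\frac{e(1-e)}{1+e}\,g'(-e).$$

By (2.1), $e_{k+1}=e+g(-e)/g'(-e)\le e-e(1-e)/(1+e)=2e^2/(1+e)$. $\square$

**5.2. Convergence of the subspaces.** The usual perturbation bounds for eigenspaces divide by an eigenvalue gap. We replace them with the Bernstein inequality for rational functions [5]. Let $g$ be a real rational function with $|g|\le1$ on $\mathbb R$, and let $z_1,\dots,z_k$ be its poles in the upper half-plane, repeated by multiplicity. Then

$$|g'(\rho)|\le\sum_{j=1}^k\frac{2\,\mathrm{Im}\,z_j}{|\rho-z_j|^2},\qquad\rho\in\mathbb R. \tag{5.2}$$

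**THEOREM 5.2.** *Suppose that every point of $[\rho_1,\rho_2]$ has distance at least $R'>0$ from $Z$. For every dominant eigenbasis $V$ of $E(\rho_1)$, there is a dominant eigenbasis $\tilde V$ of $E(\rho_2)$ such that*

$$\mathrm{dist}(\mathrm{span}(V),\mathrm{span}(\tilde V))\le\nu\,(\rho_2-\rho_1)/R'.$$

*Proof.* Put $Q=\sum_iP_i'P_i$, and solve $U'=QU$, $U(\rho_1)=I_m$. This is Kato's transformation function: $U(\rho)$ is orthogonal and $U(\rho)P_i(\rho_1)U(\rho)^T=P_i(\rho)$ [13, Chapter II, §§4.5 and 6.2]. The eigenvalues keep their order on the interval, so $U(\rho)V$ is dominant for $E(\rho)$. Let $P(\rho)$ be the orthogonal projection onto its span. It suffices to show that $\|P'\|_2\le\nu/R'$.

The matrix $P$ commutes with each $P_i$. Moreover $P'=QP-PQ$ and $P_iQP_i=P_iP_i'P_i=0$, so $P_iP'P_i=0$. Differentiating $P=\sum_iP_iPP_i$ at a point $\rho_0$ therefore gives, for real unit vectors $v$ and $w$,

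$$v^TP'(\rho_0)w=g'(\rho_0),\qquad g(z):=\sum_{i=1}^qv^TP_i(z)P(\rho_0)P_i(z)w.$$

The function $g$ does not depend on the numbering of the eigenvalues, so it is single-valued and holomorphic on $\mathbb C\setminus Z$. For real $z\notin Z$ it is real, and $|g(z)|\le\sum_i\|P_iv\|_2\|P_iw\|_2\le1$.

The formula

$$P_i=\prod_{j\ne i}\frac{E-\lambda^{(j)}I_m}{\lambda^{(i)}-\lambda^{(j)}}$$

holds for real $z\notin Z$, and hence on $\mathbb C\setminus Z$ by continuation. With (2.3), it shows that $\Delta(z)g(z)$ is a polynomial expression in the entries and eigenvalues of $E(z)$. These are all $O(1+|z|)$. So $\Delta g$ has removable singularities and polynomial growth, and it is a polynomial.

Thus $g$ is a real rational function bounded by 1 on $\mathbb R$. By Lemma 2.2, it has at most $\nu/2$ poles in the upper half-plane, counted with multiplicity, and all of them lie in $Z$. Each term of (5.2) is at most $2/R'$, so $|g'(\rho_0)|\le\nu/R'$. $\square$

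We can now prove the second main result.

**THEOREM 5.3.** *For every instance of (1.1), Algorithm 1 started from the output of Algorithm 2 satisfies (1.3) for all $k\ge0$, whichever dominant eigenbases are chosen. For $0<\varepsilon\le1/4$, it reaches $\psi(V_k)\ge(1-\varepsilon)\psi^*$ within the total number (1.4) of evaluations.*

*Proof.* The case $\psi_0=\psi^*$ is clear. Otherwise take $R$ from Theorem 4.3. Then $2e_0\le1/2$, and Theorem 5.1 gives $2e_{k+1}\le(2e_k)^2$. Hence $2e_k\le2^{-2^k}$. Since $R\le\psi^*$, the first bound in (1.3) follows.

The interval $[\psi_k,\psi^*]$ has distance at least $3R/4$ from $Z$. By Theorem 5.2, the span of $V_{k+1}$ is within $\frac43\nu e_k\le m^22^{-2^k}$ of the span of a dominant eigenbasis of $E(\psi^*)$, which is a global solution. Finally, $k=\lceil\log_2\log_2(1/\varepsilon)\rceil$ gives (1.4). $\square$

## 6. Implementation and inexact zeros.

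In this section an operation is an arithmetic operation, a comparison or the extraction of a radical, performed exactly.

**LEMMA 6.1.** *The polynomial $\Delta$ can be formed in $O(rm^3)$ operations.*

*Proof.* The characteristic polynomial of $yB-W$ has degree at most $r$ in $y$. Compute it for $r+1$ values of $y$, in $O(m^3)$ operations each, and interpolate. At each of $\nu+1$ real nodes $y$, Newton's identities give the power sums of the eigenvalues in $O(m^2)$ operations. The Hankel minors $\hat\Delta_k(y)$ are positive up to the number of distinct eigenvalues and zero afterwards. The Chebyshev algorithm [10, §2.1.7] therefore gives all of them in $O(m^2)$ operations. Since $\deg\hat\Delta_k\le\nu$, these values determine $q$. Interpolating $\hat\Delta_q$ costs $O(\nu^2)$, and $\Delta(z)=z^{q(q-1)}\hat\Delta_q(1/z)$. $\square$

Step 1 of Algorithm 2 then amounts to one companion eigenproblem of order at most $\nu$. It can be avoided when only the objective value is required to be accurate. We use Pan's theorem [17]: if all zeros of a polynomial of degree $k\ge2$ lie in the unit disc, they can be approximated within $2^{-b}$ in $O(k\log^2k\,(\log^2k+\log b))$ operations.

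**THEOREM 6.2.** *For every instance of (1.1) and $0<\varepsilon\le1/4$, an orthonormal $V$ with $\psi(V)\ge(1-\varepsilon)\psi^*$ can be computed with $O(\log m+\log\log(1/\varepsilon))$ symmetric eigenproblems of order $m$ and $O(m^3(r\log m+\log\log(1/\varepsilon)))$ further operations. The implied constants are absolute.*

*Proof.* We first fix the scale. Let $\tau$ be the sum of the $l$ smallest eigenvalues of $W$, and let $\gamma$ be the largest eigenvalue of the definite pencil $(B,W+\tau I_m)$. Every orthonormal $V$ satisfies

$$\mathrm{tr}(V^TBV)\le\gamma\left(\mathrm{tr}(V^TWV)+l\tau\right)\le(l+1)\gamma\,\mathrm{tr}(V^TWV).$$

Conversely, take a unit eigenvector $v$ for $\gamma$. Complete it by $l-1$ orthonormal vectors that are orthogonal to $v$ and lie in the span of $l$ lowest eigenvectors of $W$. The resulting $V$ has $\psi(V)\ge v^TBv/(v^TWv+\tau)=\gamma$. After dividing $B$ by $\gamma$, we may therefore assume $1\le\psi^*\le m$.

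Next we approximate the relevant zeros. Let $\tilde\Delta$, of degree $k\le\nu$, be $\Delta$ with its zeros at the origin removed. Some $j\in\{0,\dots,k\}$ has distance at least $1/2$ from all zeros of $\tilde\Delta$. For that $j$, the monic polynomial $y^k\tilde\Delta(j+1/y)/\tilde\Delta(j)$ has zeros of modulus at most 2, and so its coefficients have modulus at most $3^k$. Find a $j$ that passes this coefficient test, using $O(k^2\log k)$ operations for the fast Taylor shifts.

For the chosen $j$, the zeros $y=1/(z-j)$ have modulus at most $1+3^k$. Put $\Lambda=2m+m^2$, and approximate them within $\varepsilon/(4\Lambda^2)$ by Pan's theorem, with $b=O(m^2+\log(1/\varepsilon))$ after scaling. If $|z|\le2m$, then $|y|\ge1/\Lambda$, so the approximation $\tilde y$ satisfies $|j+1/\tilde y-z|\le\varepsilon/2$. Let $X$ consist of $0$ and the numbers $\mathrm{Re}(j+1/\tilde y)$ with $\tilde y\neq0$.

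As in Step 2 of Algorithm 2, use $O(\log m)$ evaluations to find a point $x\in X$ nearest to $\psi^*$ and the sign $\sigma$ in $\psi^*=x+\sigma t^*$. Then $0\le t^*\le\psi^*\le m$. One more evaluation decides whether $t^*\le\varepsilon$. If so, one step of Algorithm 1 from $\min\{x,x+\sigma\varepsilon\}$ gives the required $V$.

Otherwise, geometric bisection of $[\varepsilon,m]$ encloses $t^*$ in an interval of ratio at most $9/8$ after $O(\log\log(m/\varepsilon))$ evaluations. This gives $\psi_0$ with $0\le\psi^*-\psi_0\le t^*/8$. The disc $|z-\psi^*|<t^*/2$ is disjoint from $Z$. Indeed, a zero in it would satisfy $0<|z|\le2m$ and would give a point of $X$ at distance less than $t^*/2+\varepsilon/2<t^*$ from $\psi^*$. Theorem 5.1 now applies with $R=t^*/2$ and $e_0\le1/4$, so $\lceil\log_2\log_2(1/\varepsilon)\rceil$ iterations suffice. Table 6.1 adds up the costs. $\square$

TABLE 6.1. *Orders of operations in Theorem 6.2, with $O(m^3)$ charged for each evaluation and $\ell=\log\log(1/\varepsilon)$.*

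| Forming $\Delta$ | Approximating $Z$ | Scaling and searching | Algorithm 1 |
|---|---|---|---|
| $rm^3$ | $r^2m^2\log m+rm\log^2m\,(\log^2m+\ell)$ | $m^3(\log m+\ell)$ | $m^3\ell$ |

Combined with the reduced model of [26], this gives $O(Nn^2+n^3(c\log n+\log\log(1/\varepsilon)))$ operations for the undersampled problem, uniformly in $\mu>0$.

For fixed $m$, one may use Renegar's root-finder [18], which needs only arithmetic and comparisons, and replace $\varepsilon$ by a number $2^{-2^k}$ obtained by repeated squaring. The procedure is then an $m$-computation of length $O(\log\log(1/\varepsilon))$. Hence the order in Theorem 3.2(ii) is sharp for all $m\le d<D$.

## 7. An example.

The following instance shows that (1.3) fails without an initialization. Let $m=2$, $l=1$, $0<\delta<1$, and

$$B=\begin{pmatrix}1&\delta\\ \delta&\delta^2\end{pmatrix},\qquad W=\begin{pmatrix}1&0\\0&\delta^2\end{pmatrix},\qquad E(1+y)=\begin{pmatrix}-y&\delta\\ \delta&-y\delta^2\end{pmatrix}.$$

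Here $\psi^*=2$. The starting point $V_0=(1,0)^T$, which is the choice used in [26], gives $\psi_0=1$. Put $y_k=\psi_k-1\ge0$. The largest eigenvalue $\lambda$ of $E(\psi_k)$ is at most $\delta$, and its positive eigenvector satisfies $\delta v_2=(\lambda+y_k)v_1$. Therefore

$$y_{k+1}=\frac{2\delta v_1v_2}{v_1^2+\delta^2v_2^2}\le\frac{2\delta v_2}{v_1}\le2(y_k+\delta),$$

and $y_k<2^{k+1}\delta$. The relative error exceeds $1/4$ for all $k\le\log_2(1/\delta)-2$. With Algorithm 2, at most 22 evaluations give relative error at most $2^{-64}$, for every $\delta$.

## 8. Conclusions.

We have shown that a direct method for the generic trace ratio problem needs an eigenproblem of order $\binom ml-\binom{m-r}l$. On the other hand, $O(\log m+\log\log(1/\varepsilon))$ symmetric eigenproblems of order $m$, with polynomial overhead, give relative accuracy $\varepsilon$ for all data. The dependence of the total work on $\varepsilon$ is optimal. We do not claim that the dependence on $m$ is optimal. All results concern exact arithmetic. Forming $\Delta$ through its coefficients may be unstable in floating point, and a stable implementation of the initialization remains to be developed.
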